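# Sharp Bounds for Online Ranking with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-online feedback arc set problem, an algorithm first orders a random $\lambda$-fraction of the vertices of a tournament. It then irrevocably inserts the others as an adversary reveals them. Chen, Im, Moseley, Xu, and Zhang showed that the optimal competitive ratio is $\Theta(1/\lambda)$ in expectation. We show that it is
$$1+\frac{(1-\lambda)^2}{e\lambda}+\Theta(1-\lambda),$$
uniformly over $\lambda\in(0,1)$. This gives the leading constant for small samples and the rate at which the ratio tends to $1$ for large samples. We also determine the best ratio that can be guaranteed with probability $1-\delta$. For every fixed $\lambda$, as $\delta\to0$, it is
$$(1+o(1))\,\frac{\ln(1/\delta)}{\ln(1/(1-\lambda))}.$$
This is exponentially smaller than the $\Omega(1/\delta)$ ratio of the pivot algorithm used previously. One deterministic polynomial-time algorithm attains both upper bounds up to any fixed additive $\epsilon>0$, without knowing $\lambda$ or $\delta$.

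## 1 Introduction

Pairwise comparisons often contain cycles, so that no ranking agrees with all of them. The Feedback Arc Set (FAS) problem in tournaments asks for a ranking that contradicts as few comparisons as possible. When all comparisons are available in advance, the problem has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007).

In the online version, items arrive over time, and the relative order of two ranked items can never be revised. Chen et al. (2024) proved that the competitive ratio is then $\Theta(n)$ for $n$ items. Their main theorem shows that a sample removes the dependence on $n$. If a random $\lambda$-fraction of the items comes first, the pivot algorithm has expected ratio at most $3+1/\lambda$, and every algorithm has ratio $\Omega(1/\lambda)$.

Besides the leading constant, this leaves two issues. The ratio of the pivot algorithm is at least $3$ even when almost the whole input is sampled. The algorithm is also unreliable on a single run: with probability $\delta$, it can lose a factor $\Omega(1/\delta)$, and an online algorithm cannot be rerun. This paper asks how close to the optimum a sample of a given size can bring us, and with what confidence.

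### 1.1 Our Contributions

Throughout, $\mu:=1-\lambda$ and $\ell:=\ln(1/\delta)$. We give a deterministic algorithm (Theorem 2) and lower bounds that hold for all randomized algorithms (Theorem 3). Table 1 compares them with the earlier bounds.

| Guarantee | Chen et al. (2024) | Upper bound (Theorem 2) | Lower bound (Theorem 3) |
|---|---|---|---|
| In expectation | at most $3+\frac1\lambda$, at least $\Omega(\frac1\lambda)$ | $1+\frac{\mu^2}{e\lambda}+O(\mu)$ | $1+\frac{\mu^2}{e\lambda}+\frac{\mu}{22}$ |
| With probability $1-\delta\ge\frac12$ | $O(\frac1{\lambda\delta})$ by Markov's inequality | $1+\frac{\ell+O(\ln^2(\ell+2))}{\ln(1/\mu)}$ | $\frac{\ell-\ln2}{\ln(1/\mu)}-1$ |

*Table 1: Competitive ratios with a uniform sample. Hidden constants are absolute. Polynomial running time adds an arbitrarily small constant $\epsilon$ to our upper bounds.*

The algorithm computes a near-optimal order of the sample and then extends it. The difficulty is that this order may differ from the optimal order of the whole tournament exactly where new vertices arrive. We prove a locality lemma that bounds the difference at each position by the number of nearby vertices with many backward edges (Lemma 1). It lets us charge the excess cost to the unsampled vertices, with no vertex paying more than the optimum (Theorem 1). This cap yields the leading constant $1$ in the high-probability bound.

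Our hidden constants are large. For moderate $\lambda$ we therefore also prove the explicit ratio $3+\mu^2/(e\lambda)$, which is within $2$ of optimal for every $\lambda$ (Proposition 1). Finally, the high-probability bound survives arbitrary additions to the sample. This strengthens the guarantee of Chen et al. for non-uniform samples (Theorem 4).

### 1.2 Related Work

The pivot algorithm and its $3$-approximation guarantee are due to Ailon, Charikar, and Newman (2008). Lattanzi et al. (2021) analyzed pivoting with a sample for correlation clustering, and Chen et al. (2024) did so for FAS. We know of no later improvement for FAS. Sample-based online models have also been studied for matching (Kaplan, Naori, and Raz 2022), and for network design, facility location and covering (Argue et al. 2022; Hebbar et al. 2026).

We use several ideas from offline FAS. Kenyon-Mathieu and Schudy (2007) use single-vertex moves and the fact that two cheap orders disagree on few pairs. Karpinski and Schudy (2010, Lemmas 6 and 7) show that $O(\sqrt{\mathrm{OPT}})$ vertices cross any position between two such orders, and deduce a bound on the displacement of each vertex. Lemma 1 builds on their argument and replaces the global quantity $\sqrt{\mathrm{OPT}}$ by a local one.

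## 2 Preliminaries

**Definition 1 (Minimum Feedback Arc Set).** *Let $G=(V,E)$ be a tournament on $n$ vertices. An edge $(u,v)$ is backward in an order if $v$ precedes $u$. The cost of an order is its number of backward edges, and $\mathrm{OPT}$ is the minimum cost. A bad triangle is a directed cycle of length three.*

We use the derandomized approximation scheme of Kenyon-Mathieu and Schudy (2007): for every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds an order of any tournament with cost at most $1+\epsilon$ times the minimum. Call it $\mathcal P_\epsilon$, and let $\mathcal P_0$ be exhaustive search.

**Definition 2 (Semi-online Minimum Feedback Arc Set).** *After $G$ is fixed, a uniformly random set $S\subseteq V$ of size $\lceil\lambda n\rceil$ is drawn. The algorithm sees $G[S]$ and orders $S$. The vertices of $T:=V\setminus S$ then arrive in adversarial order. Each reveals its edges to the vertices already present and must be inserted into the current order. The final cost is $\mathrm{ALG}$.*

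Let $R(\lambda)$ be the infimum of all $c$ for which some algorithm has $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on all instances of all sizes. Define $R(\lambda,\delta)$ in the same way with the requirement $\Pr[\mathrm{ALG}\le c\cdot\mathrm{OPT}]\ge1-\delta$. Our upper bounds allow the arrival order to depend on $S$, while our lower bounds use an order fixed in advance.

The analysis of our algorithm needs only two properties of the sample.

**Definition 3 ($\lambda$-sample).** *A random set $S\subseteq V$ is a $\lambda$-sample if its distribution is invariant under permutations of $V$, and $\Pr[S\cap W=\varnothing]\le\mu^{|W|}$ for every $W\subseteq V$.*

The set in Definition 2 is a $\lambda$-sample. So is a set that contains each vertex independently with probability $\lambda$.

## 3 Semi-online Minimum Feedback Arc Set

Section 3.1 describes the algorithm. Section 3.2 bounds its cost for an arbitrary set $S$, and Section 3.3 evaluates that bound for a random set.

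### 3.1 Algorithmic Framework

We use the pivot algorithm as a subroutine, in the binary tree form of Chen et al. A new vertex $v$ descends from the root until it finds an empty slot. At a node $w$, it goes left if $(v,w)\in E$ and right otherwise. The output is the inorder traversal. The following fact is Observation 3 of their paper, with a remark on multiplicity.

**Observation 1.** *In the order produced by the pivot algorithm, each backward edge forms a bad triangle with the lowest common ancestor of its ends. Distinct backward edges give distinct triangles.*

Indeed, a vertex is ordered correctly against each of its ancestors. So if $(x,y)$ is backward, then $y$ and $x$ lie in the left and right subtrees of some node $w$, and $(y,w),(w,x)\in E$. The triangle determines the edge, because only $w$ is an ancestor of the other two vertices.

Fix $\epsilon\in[0,1/4]$ and let $s:=|S|$. An *interval* of an order is a set of consecutive vertices.

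> **Algorithm 1: Ordering the sample**
>
> Start with any order $\sigma$ of $S$. While one of the following changes strictly lowers the cost, apply it:
>
> 1. Move one vertex to another position.
> 2. Reorder an interval $I$ according to $\mathcal P_\epsilon(G[I])$.

There are at most $\binom s2$ improvements, so the running time is polynomial for fixed $\epsilon>0$. Reordering an interval affects only the edges inside it. Hence the final order $\sigma$ has two properties.

- **(S1)** No single-vertex move lowers its cost.
- **(S2)** Its restriction to any interval $I$ is a $(1+\epsilon)$-approximation for $G[I]$.

For $0\le p\le s$, let $B_p$ be the set of the first $p$ vertices of $\sigma$. *Gap $p$* is the place between $B_p$ and $S\setminus B_p$. The *signature* of $v\in T$ is $A_v:=\{u\in S:(u,v)\in E\}$, and vertices with the same signature form a *class*. If $v$ is placed in gap $p$, exactly $|A_v\triangle B_p|$ edges between $v$ and $S$ are backward.

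> **Algorithm 2: Inserting an online vertex $v$**
>
> 1. Among the gaps $p$ with $\big|p-|A_v|\big|\le8$, let $p(v)$ be the smallest one that minimizes $|A_v\triangle B_p|$. Place $v$ in gap $p(v)$.
> 2. Within a gap, keep each class contiguous. Order the classes by increasing signature size, breaking ties by first arrival.
> 3. Within its class, insert $v$ by the pivot algorithm, using a separate tree for each class.

The gap $p(v)$ depends only on $A_v$, so the rule is well defined. It never changes the relative order of earlier vertices.

### 3.2 Arbitrary Samples

**Notation and Analysis Framework.** Fix an optimal order $\pi$ of $V$, independently of $S$. Let $F$ be its set of backward edges, and let $F[I]$ consist of those with both ends in $I$. Let $b(u)$ be the number of edges of $F$ at $u$, and let $b_S(u)$ count those whose other end is in $S$. With $f:=|F[S]|$,
$$\mathrm{OPT}=f+\sum_{v\in T}b_S(v)+|F[T]|,\qquad \sum_{u\in V}b(u)=2\,\mathrm{OPT}.\tag{1}$$

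Set $K:=500$. For distinct $u,v\in V$, we say that $u$ *reaches* $v$ if fewer than $Kb_S(u)$ vertices of $S$ lie strictly between them in $\pi$. Let $r_S(v)$ and $r_T(v)$ count the vertices of $S$ and of $T$ that reach $v$, and let $r(v):=r_S(v)+r_T(v)$.

For $a\in F$, let $W_a$ be the set of vertices that form a bad triangle with $a$. The edge $a$ is *hidden* if its ends and all of $W_a$ lie in $T$. Let $t(v)$ be the number of hidden edges $a$ with $v\in W_a$.

**Theorem 1.** *For every $S\subseteq V$ and every arrival order, Algorithms 1 and 2 satisfy*
$$\mathrm{ALG}\le(1+\epsilon)\,\mathrm{OPT}+\sum_{v\in T}\min\big\{\mathrm{OPT},\ b_S(v)+100\,r(v)+t(v)\big\}.$$

The edges inside $S$ are handled by (S2). Lemmas 1–3 handle the edges between $S$ and $T$, and Lemma 4 handles the edges inside $T$.

Call a pair *inverted* if the algorithm and $\pi$ order it differently. The edge of an inverted pair is backward in one of the two orders. Since $2+\epsilon\le9/4$, property (S2) gives the following.

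**Observation 2.** *An interval $I$ of $\sigma$ contains at most $\frac94|F[I]|$ inverted pairs.*

For $u\in S$, let $\sigma(u)$ be its position in $\sigma$, and let $\rho(u)$ be its position in the restriction of $\pi$ to $S$. For $0\le j\le s$, put
$$P_j:=\{u\in S:\rho(u)\le j\},\qquad x_j:=|P_j\setminus B_j|=|B_j\setminus P_j|.$$
The distance from position $i$ to gap $j$ is $d_j(i):=|i-j-\frac12|+\frac12$. It is $1$-Lipschitz in both $i$ and $j$. Call $u\in S$ *heavy for $j$* if $d_j(\rho(u))\le Kb_S(u)$, and let $h_j$ be the number of such vertices.

**Lemma 1 (Locality).** *For every $j$, $x_j\le50\,h_j$.*

*Proof.* Let $D(u):=|\sigma(u)-\rho(u)|$. We first show that, with $i=\rho(u)$,
$$D(u)\le2b_S(u)+2\max\{x_{i-1},x_i\}.\tag{2}$$
Suppose that $\sigma(u)>i$. By (S1), at least half of the $D(u)$ vertices in positions $i,\dots,\sigma(u)-1$ of $\sigma$ have an edge into $u$. For each such vertex $w$, either $(w,u)\in F$ or $w\in P_{i-1}\setminus B_{i-1}$. Thus $D(u)/2\le b_S(u)+x_{i-1}$. If $\sigma(u)<i$, the symmetric argument on positions $\sigma(u)+1,\dots,i$ gives $D(u)/2\le b_S(u)+x_i$. This proves (2).

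Fix $j$, write $h:=h_j$, and call a vertex *light* if it is not heavy for $j$. Choose $c\in\{0,\dots,s\}$ maximizing $x_c-|c-j|/4$, and let $X:=x_c$. By maximality,
$$x_j\le X,\qquad |c-j|\le4X,\qquad x_i\le X+|i-c|/4\ \text{ for all }i.$$
We may assume that $X>0$. Let $y(u):=d_c(\rho(u))+4X$. A light vertex satisfies $Kb_S(u)<d_j(\rho(u))\le y(u)$. Both $\rho(u)-1$ and $\rho(u)$ are within $d_c(\rho(u))$ of $c$, so the maximum in (2) is at most $y(u)/4$. Therefore
$$D(u)\le\Big(\frac2K+\frac12\Big)y(u)\le\frac59\,y(u)\quad\text{for every light }u.\tag{3}$$

Consider the interval $I:=\{u\in S:d_c(\sigma(u))\le5X\}$, which has at most $10X$ vertices. We bound its number of inverted pairs from both sides.

Let $u\in P_c\triangle B_c$ be light. Its two positions are on opposite sides of gap $c$, so $d_c(\rho(u))$ and $d_c(\sigma(u))$ are both at most $D(u)$. By (3), $y(u)-4X\le\frac59y(u)$. Hence $y(u)\le9X$, $D(u)\le5X$, and $u\in I$. Each vertex of $P_c\setminus B_c$ is inverted with each vertex of $B_c\setminus P_c$. At most $Xh$ of these $X^2$ pairs contain a heavy vertex. So $I$ contains at least $X^2-Xh$ inverted pairs.

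Now let $u\in I$ be light. Then $y(u)\le9X+D(u)$, and (3) gives $y(u)\le81X/4$. Thus $b_S(u)\le81X/2000$. Counting separately the edges with and without a heavy end,
$$|F[I]|\le10Xh+\frac12\cdot10X\cdot\frac{81X}{2000}\le10Xh+\frac29X^2.$$
Observation 2 now yields $X^2-Xh\le\frac{45}2Xh+\frac12X^2$. Hence $x_j\le X\le47h$. ∎

Let $m_j$ be the minimum of $|P_j\triangle B_p|$ over the gaps $p$ with $|p-j|\le8$.

**Lemma 2.** *For every $j$, $m_j\le\min\{f,\,100\,h_j\}$.*

*Proof.* Taking $p=j$ gives $m_j\le2x_j\le100h_j$. By Observation 2, $S$ contains at most $9f/4$ inverted pairs, so $x_j^2\le9f/4$. If $f\ge9$, then $m_j\le3\sqrt f\le f$.

Suppose that $f\le8$, and let $m$ be the minimum of $|P_j\triangle B_p|$ over *all* gaps. Taking $p=s$ shows that $|S\setminus P_j|\ge m$. For $1\le i\le m$, let $q$ be the position in $\sigma$ of the $i$-th vertex of $S\setminus P_j$. Then
$$m\le|P_j\triangle B_{q-1}|=(i-1)+|P_j\setminus B_{q-1}|,$$
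so this vertex precedes at least $m-i+1$ vertices of $P_j$. Summing over $i$ gives $m(m+1)/2\le9f/4$.

If $m\ge f+1$, this would imply $2f^2-3f+4\le0$, which has no real solution. Hence $m\le f\le8$. A minimizing gap $p$ satisfies $|p-j|\le|P_j\triangle B_p|\le8$, so $m_j=m\le f$. ∎

For $v\in T$, let $j(v)$ be the number of vertices of $S$ before $v$ in $\pi$. Exactly $d_{j(v)}(\rho(u))-1$ vertices of $S$ lie strictly between $v$ and a vertex $u\in S$. The definitions therefore give
$$|A_v\triangle P_{j(v)}|=b_S(v),\qquad h_{j(v)}=r_S(v).\tag{4}$$

**Lemma 3.** *For each $v\in T$, at most $2b_S(v)+\min\{f,100\,r_S(v)\}$ edges between $v$ and $S$ are backward in the algorithm's order.*

*Proof.* Let $j=j(v)$, and let gap $p^*$ attain $m_j$. By (4), $p^*$ is within $8+b_S(v)$ of $|A_v|$. So Algorithm 2 considers some gap $p$ with $|p-p^*|\le b_S(v)$. For this gap,
$$|A_v\triangle B_p|\le|A_v\triangle P_j|+|P_j\triangle B_{p^*}|+|B_{p^*}\triangle B_p|\le2b_S(v)+m_j.$$
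Now apply Lemma 2 and (4). ∎

**Lemma 4.** *At most $|F[T]|+\sum_{v\in T}(r_T(v)+t(v))$ edges inside $T$ are backward in the algorithm's order.*

*Proof.* We first claim that $A_u\subsetneq A_v$ forces $u$ to precede $v$. By the rule for ordering classes, it suffices to show that $p(u)\le p(v)$. Suppose instead that $p':=p(v)<p:=p(u)$. Then $|A_v|-8\le p'<p\le|A_u|+8$, so both gaps are considered for both vertices. For any $A\subseteq S$,
$$|A\triangle B_{p'}|-|A\triangle B_p|=2\,|A\cap(B_p\setminus B_{p'})|-(p-p').$$
This is positive for $A=A_u$, since $p$ is the smallest minimizer for $u$. It is then also positive for $A=A_v$, contradicting the choice of $p'$. The claim follows.

*Edges between classes.* A backward edge either belongs to $F[T]$ or joins an inverted pair. Let $u,v$ be in different classes, with $u$ first in $\pi$ and $v$ first in the algorithm's order. Put $\beta:=\max\{b_S(u),b_S(v)\}$. If $\beta=0$, then $A_u=P_{j(u)}\subsetneq P_{j(v)}=A_v$, contrary to the claim. So $\beta\ge1$.

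By (4), $p(u)$ is within $8+\beta$ of $j(u)$, and likewise for $v$. Since $p(v)\le p(u)$,
$$j(v)-j(u)\le16+2\beta<K\beta.$$
Thus one of $u,v$ reaches the other. There are at most $\sum_{v\in T}r_T(v)$ such pairs.

*Edges within classes.* By Observation 1, it suffices to count the bad triangles that lie within a class. Each contains an edge $a\in F$. A vertex of $W_a$ has an edge into exactly one end of $a$. The two ends have the same signature, so $W_a\cap S=\varnothing$ and $a$ is hidden. The number of these triangles is therefore at most $\sum_{a\text{ hidden}}|W_a|=\sum_{v\in T}t(v)$. ∎

*Proof of Theorem 1.* By (S2), the cost inside $S$ is at most $(1+\epsilon)f$. Adding Lemmas 3 and 4 and using (1), we get $\mathrm{ALG}\le\mathrm{OPT}+\epsilon f+\sum_{v\in T}w(v)$, where
$$w(v):=b_S(v)+\min\{f,100\,r_S(v)\}+r_T(v)+t(v).$$
Clearly $w(v)\le b_S(v)+100r(v)+t(v)$. A vertex $u$ that reaches $v$ has $b_S(u)\ge1$, so $r_T(v)\le\sum_{u\in T\setminus\{v\}}b_S(u)$. Also $t(v)\le|F[T]|$. By (1), it follows that $w(v)\le\mathrm{OPT}$. ∎

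### 3.3 Random Samples

We now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\lambda\in(0,1)$, let $\epsilon\in[0,1/4]$, and let $S$ be a $\lambda$-sample. Then Algorithms 1 and 2 satisfy*
$$\mathbb E[\mathrm{ALG}]\le\Big(1+\epsilon+\frac{\mu^2}{e\lambda}+C\mu\Big)\mathrm{OPT}.\tag{5}$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{ALG}\le\Big(1+\epsilon+\frac{\ell+C\ln^2(\ell+2)}{\ln(1/\mu)}\Big)\mathrm{OPT},\qquad\ell=\ln(1/\delta).\tag{6}$$
*The algorithm is deterministic and does not use $n$, $\lambda$ or $\delta$. It runs in polynomial time for every fixed $\epsilon>0$.*

The proof allows $C=10^6$. If $\mathrm{OPT}=0$, Theorem 1 gives $\mathrm{ALG}=0$, so we assume that $\mathrm{OPT}>0$.

*Proof of (5).* We bound the three terms of Theorem 1 in expectation. First, each vertex lies in $T$ with probability at most $\mu$, so $\mathbb E\sum_{v\in T}b_S(v)\le2\mu\,\mathrm{OPT}$.

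Second, $k\mu^k\le ke^{-\lambda k}\le1/(e\lambda)$ for all $k\ge0$. Hence
$$\mathbb E\sum_{v\in T}t(v)\le\sum_{a\in F}|W_a|\,\mu^{|W_a|+2}\le\frac{\mu^2}{e\lambda}\,\mathrm{OPT}.$$

For the third term we use a standard exchange argument (see Gärtner and Welzl 2001). Condition on $|S|=s<n$, and choose $v$ uniformly from $T$. Then $S':=S\cup\{v\}$ is a uniform set of size $s+1$, and $v$ is uniform in $S'$. Fix $u\in V$. If $u$ reaches $v$ with respect to $S$, it also does so with respect to $S'$. With respect to $S'$, it reaches at most $2Kb_{S'}(u)$ members of $S'$. Therefore
$$\Pr[u\text{ reaches }v]\le\frac{2K\,\mathbb E[b_{S'}(u)]}{s+1}=\frac{2Kb(u)}n.$$
Multiply by $|T|=n-s$, sum over $u$, and use $\mathbb E|T|\le\mu n$. This gives $\mathbb E\sum_{v\in T}r(v)\le4K\mu\,\mathrm{OPT}$. Thus (5) holds whenever $C\ge400K+2$. ∎

To prove (6), we express all three terms in a common form. A *scan* is a fixed list of distinct vertices together with a positive integer *budget* $k$. It *catches* a vertex $v$ of its list if $v\notin S$ and fewer than $k$ vertices of $S$ precede $v$ in the list.

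**Lemma 5.** *Let $S$ be a $\lambda$-sample. Fix a family of scans with total budget $k$, and let $U$ be the set of vertices caught by at least one of them. Then $\mathbb E|U|\le k\mu/\lambda$. For every $\eta\in(0,1)$,*
$$\mathbb E\big[\mu^{-(1-\eta)|U|}\big]\le\eta^{-k}.$$

*Proof.* Condition on $|S|=s$. Run the scans one after another. Each walks along its list until it has met as many sampled vertices as its budget allows, or the list ends. Reveal whether a vertex is in $S$ the first time any scan meets it. Afterwards, reveal the remaining vertices in a fixed order. Record $1$ for each sampled vertex and $0$ for each other vertex.

The next vertex revealed depends only on earlier answers. So the record is a uniform binary string of length $n$ with $s$ ones. The scans reveal at most $k$ ones, and if they reveal exactly $k$, their last answer is a one. Hence
$$|U|\le g_1+\dots+g_k,$$
where $g_1,\dots,g_{s+1}$ are the lengths of the possibly empty runs of zeros delimited by the ones, and $g_l:=0$ for $l>s+1$.

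The vector $(g_1,\dots,g_{s+1})$ is uniform among nonnegative integer vectors with sum $n-s$. Let $i_1,\dots,i_k$ be nonnegative integers with sum $N$. The event that $g_l\ge i_l$ for all $l$ is either empty or, by subtracting the $i_l$, in bijection with the event $g_1\ge N$. The latter is empty if $N>n$, and otherwise is as likely as $S$ missing $N$ fixed vertices. Removing the conditioning,
$$\Pr[g_l\ge i_l\text{ for all }l\le k]\le\mu^{i_1+\dots+i_k}.$$
In particular $\mathbb E[g_l]\le\sum_{i\ge1}\mu^i=\mu/\lambda$, which gives the first claim.

Put $z:=\mu^{-(1-\eta)}>1$, and write $z^g=1+\sum_{i\ge1}(z^i-z^{i-1})\mathbf 1[g\ge i]$. All coefficients are nonnegative, so expanding the product gives
$$\mathbb E\prod_{l\le k}z^{g_l}\le\Big(1+\sum_{i\ge1}(z^i-z^{i-1})\mu^i\Big)^k=\Big(\frac{1-\mu}{1-\mu^\eta}\Big)^k\le\eta^{-k}.$$
The last step uses $\mu^\eta\le1-\eta+\eta\mu$. ∎

*Proof of (6).* Consider the following scans, which depend only on $G$ and $\pi$.

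- For each $u$, take $b(u)$ copies of the one-vertex list $(u)$, with budget $1$.
- For each $u$ with $b(u)>0$ and each side of $u$ in $\pi$, list the vertices on that side, nearest first. Take $100$ copies, each with budget $Kb(u)$.
- For each $a\in F$, take one list of $W_a$, with budget $1$.

Their total budget is $C_0\,\mathrm{OPT}$, where $C_0:=400K+3$. Let $\kappa(v)$ be the number of scans that catch $v$. For $v\in T$ we have $\kappa(v)\ge b_S(v)+100r(v)+t(v)$. By Theorem 1,
$$\mathrm{ALG}\le(1+\epsilon+Y)\,\mathrm{OPT},\qquad Y:=\sum_{v\in V}\min\Big\{1,\frac{\kappa(v)}{\mathrm{OPT}}\Big\}.\tag{7}$$

The next step approximates $Y$ using a family of small total budget. Let $\eta:=1/(\ell+2)$. Form a random subfamily $J$, independently of $S$, by keeping each scan independently with probability $1-\eta^{1/\mathrm{OPT}}\le\ln(1/\eta)/\mathrm{OPT}$. Let $k_J$ be its total budget and $U_J$ the set it catches. Then $\mathbb E_J[k_J]\le C_0\ln(1/\eta)$. The function $x\mapsto1-\eta^x$ is increasing and concave, so for every $S$,
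$$\mathbb E_J|U_J|=\sum_{v\in V}\big(1-\eta^{\kappa(v)/\mathrm{OPT}}\big)\ge(1-\eta)Y.\tag{8}$$

Define
$$y_0:=\frac{\ell+C_0\ln^2(1/\eta)}{(1-\eta)^2\ln(1/\mu)},$$
and suppose that the event $\mathcal E:=\{Y>y_0\}$ has probability greater than $\delta$. For each fixed $J$, Lemma 5 gives $\mathbb E[\mu^{-(1-\eta)|U_J|}\mid\mathcal E]\le\eta^{-k_J}/\delta$. By Jensen's inequality,
$$(1-\eta)\ln(1/\mu)\,\mathbb E\big[|U_J|\bigm|\mathcal E\big]\le\ell+k_J\ln(1/\eta).$$
Averaging over $J$ and applying (8) yields $\mathbb E[Y\mid\mathcal E]\le y_0$, a contradiction.

Thus $Y\le y_0$ with probability at least $1-\delta$. Since $(1-\eta)^{-2}\le1+3/(\ell+1)\le4$,
$$y_0\ln(1/\mu)\le\ell+3+4C_0\ln^2(\ell+2)\le\ell+(4C_0+7)\ln^2(\ell+2).$$
Together with (7), this proves (6) and completes the proof of Theorem 2. ∎

**Remark.** Because $C$ is large, (5) is not numerically useful for moderate $\lambda$. In that range, a sharper analysis of the algorithm of Chen et al. does better. Their algorithm runs the pivot algorithm on $S$ in random order and then on $T$.

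**Proposition 1.** *In the model of Definition 2, the algorithm of Chen et al. has expected cost at most $(3+\mu^2/(e\lambda))\,\mathrm{OPT}$.*

*Proof.* Lemma 1 of Chen et al. (2024) states that, in expectation, at most $3\,\mathrm{OPT}$ backward edges have ends whose lowest common ancestor is in $S$. We bound the other backward edges.

After $i$ insertions, partition the uninserted vertices into *cells* according to the empty slot they would reach. By Observation 1, it suffices to count the bad triangles that lie within a cell at time $s$. Each contains an edge of $F$. Fix $a\in F$, and let $k_i$ count the bad triangles on $a$ that lie within a cell at time $i$. This sequence is non-increasing.

If $k_i>0$ and $i<s$, the next vertex lies on one of these triangles with probability $q_i:=(k_i+2)/(n-i)$, and in that case $k_{i+1}=0$. Define $Z_i:=\prod_{l<i}(1-q_l)^{-1}$ when $k_i>0$, and $Z_i:=0$ otherwise. This is a supermartingale, so $\mathbb E[Z_s]\le1$. When $k_s>0$, Bernoulli's inequality gives
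$$\frac1{Z_s}\le\prod_{l<s}\Big(1-\frac1{n-l}\Big)^{k_s+2}\le\mu^{k_s+2}.$$
Hence $k_s\le Z_sk_s\mu^{k_s+2}\le Z_s\mu^2/(e\lambda)$. Take expectations and sum over $a\in F$. ∎

**Hardness Result.** We follow the approach of Chen et al., which hides a small hard instance from the sample. For large $\lambda$, we also use the fact that a sampled bad triangle does not reveal which of its edges should be backward.

**Theorem 3.** *For every $\lambda\in(0,1)$ and $\delta\in(0,1/2]$,*
$$R(\lambda)\ge1+\frac{\mu^2}{e\lambda}+\frac\mu{22},\qquad R(\lambda,\delta)\ge\frac{\ln(1/\delta-1)}{\ln(1/\mu)}-1.$$
*These bounds apply to randomized algorithms that know $n$, $\lambda$ and $\delta$ and have unlimited running time.*

*Proof.* Fix $k\ge1$ and let $n\to\infty$. Take a transitive tournament whose order begins with $u$, then a set $W$ of $k$ vertices, and then $v$. Obtain $H_k$ by reversing the edge $(u,v)$. Then $\mathrm{OPT}=1$. Any order with $v$ before $u$ costs at least $k$, since each path $u\to w\to v$ with $w\in W$ contains a backward edge.

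Unsampled vertices arrive in a fixed order that starts with $u,v$. We assign the vertex names uniformly at random. A lower bound that holds on average over names also holds for some fixed naming.

Suppose that the algorithm has cost zero with probability at least $1-\gamma$ on every transitive instance. Consider its view at the first moment when both $u$ and $v$ have been ordered. On the event $S\cap W=\varnothing$, this view is a transitive tournament that begins with $v,u$.

Compare this with a transitive tournament on $n$ vertices that begins with $v,u$, under the same arrival rule. Given $S\cap\{u,v\}$, the two views have the same distribution. In both experiments, the indicators of $u\in S$ and $v\in S$ converge to independent Bernoulli variables with mean $\lambda$. So on $H_k$, given $S\cap W=\varnothing$, the algorithm puts $v$ before $u$ with probability at least $1-\gamma-o(1)$. Therefore
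$$\Pr[S\cap W=\varnothing\text{ and }\mathrm{ALG}\ge k]\ge(1-\gamma)\mu^k-o(1).\tag{9}$$

For the high-probability ratio, we may take $\gamma=\delta$. Then $R(\lambda,\delta)\ge k$ whenever $(1-\delta)\mu^k>\delta$, which gives the second bound.

For the expected ratio, a finite guarantee allows $\gamma=0$. There are two cases.

*Case $\lambda\le1/2$.* Let $m:=\lfloor1/\lambda\rfloor$ and $k:=m+1$. By (9), $R(\lambda)\ge1+m\mu^{m+1}$. The function $x(1-x)^{m-1}$ increases on $[0,1/m]$, and $1/(m+1)<\lambda\le1/m$. Using $\ln(1+\frac1m)\le\frac12(\frac1m+\frac1{m+1})$, we get
$$m\lambda\mu^{m-1}\ge\Big(\frac m{m+1}\Big)^m\ge e^{-1+1/(2m+2)}\ge\frac1e\Big(1+\frac\lambda4\Big).$$
Hence $m\mu^{m+1}\ge\frac{\mu^2}{e\lambda}+\frac{\mu^2}{4e}\ge\frac{\mu^2}{e\lambda}+\frac\mu{22}$.

*Case $\lambda>1/2$.* Let $k:=2$. With probability $2\lambda^3\mu-o(1)$, the sample contains $u$, $v$ and exactly one vertex of $W$. Rotating the sampled bad triangle is then an automorphism of $G[S]$. Given this event and the algorithm's view of the sample, each edge of the triangle is equally likely to be $(v,u)$.

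A final cost of $1$ requires $(v,u)$ to be the only backward edge, because no other edge lies in both bad triangles of $H_2$. The order chosen for $S$ leaves at most one candidate for that edge. So the cost is at least $2$ with conditional probability at least $2/3$. This event is disjoint from the one in (9), and thus
$$R(\lambda)\ge1+\mu^2+\frac43\lambda^3\mu\ge1+\frac{\mu^2}{e\lambda}+\frac\mu6.\qquad∎$$

Theorem 2 with $\epsilon=0$ and Theorem 3 give the two formulas in the abstract.

The instances $H_k$ also show why a new algorithm is needed. In the algorithm of Chen et al., the first vertex of $W\cup\{u,v\}$ to be inserted is $u$ or $v$ with probability at least $2/(k+2)$. In that case $v$ ends up before $u$, and the cost is at least $k$. For every $\lambda$, letting $k\to\infty$ shows that its expected ratio is at least $3$. Taking the largest $k<2/\delta-2$ shows that its ratio at confidence $1-\delta$ is at least $2/\delta-3$.

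## 4 Extra Sampling Model

Chen et al. also consider an initial sample that contains each vertex $v$ independently with a known probability $q_v$. The algorithm may draw extra vertices before the online phase. Their Theorem 5 draws $\sum_v\max\{0,\lambda-q_v\}$ extra vertices in expectation. For $c\in(0,1)$, it guarantees ratio $O(1/(c\lambda))$ with probability at least $1-e^{-(1-c)^2/2}$, a number below $0.4$. The same extra sample suffices for any confidence level.

**Theorem 4.** *Let $S$ be any random set that contains a $\lambda$-sample $S_0$. The set $S$ may be chosen adversarially after $S_0$ is drawn, and the algorithm is not told $S_0$. Then Algorithms 1 and 2 satisfy (6) with probability at least $1-\delta$, and*
$$\mathbb E[\mathrm{ALG}]\le(1+\epsilon+C\mu/\lambda)\,\mathrm{OPT}.$$
*In the extra sampling model, both guarantees are achieved with $\sum_v\max\{0,\lambda-q_v\}$ extra vertices in expectation.*

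**Algorithmic Intuition.** We keep the oversampling rule of Chen et al. Their undersampling step is unnecessary, because our bound on the cost can only decrease as the sample grows.

*Proof.* We may again assume that $\mathrm{OPT}>0$. Inequality (7) holds for every set $S$. Enlarging $S$ can only shrink the set caught by a scan, so $Y(S)\le Y(S_0)$. The tail bound on $Y(S_0)$ gives (6). Applying the first claim of Lemma 5 to each scan separately gives $\mathbb E[Y(S_0)]\le C_0\mu/\lambda$.

In the extra sampling model, draw each unsampled vertex with $q_v<\lambda$ independently with probability $(\lambda-q_v)/(1-q_v)$. The expected number drawn is as stated. The combined sample contains each $v$ independently with probability $q'_v:=\max\{q_v,\lambda\}$. For the analysis only, keep each of its vertices independently with probability $\lambda/q'_v$. The result is a $\lambda$-sample contained in the combined sample. ∎

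In particular, if every $q_v$ is at least $\lambda$, the algorithm needs neither extra vertices nor knowledge of the distribution.

## 5 Conclusion

We determined the expected competitive ratio of semi-online FAS in tournaments up to an additive $\Theta(1-\lambda)$. For each fixed $\lambda$, we determined the ratio at confidence $1-\delta$ up to a factor $1+o(1)$ as $\delta\to0$. One deterministic algorithm attains both bounds. The coefficient of $1-\lambda$ in the first bound and the true order of the second-order term in the other remain open.
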